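# Douglas–Rachford Path Following Solves Most Linear Programs with Given Solution Bounds in Polylogarithmically Many Iterations, for Every Constraint Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix any matrix $A\in\mathbb R^{m\times n}$ of full row rank and positive vectors $u,v$. Consider all right-hand sides and costs for which the standard-form linear program has a primal-dual optimal pair with $x\le u$ and $s\le v$. We give a deterministic path-following method that takes these bounds as input. It solves all but a fraction $\delta$ of the instances, measured by volume, exactly in $O(L^{3/2})$ iterations. Here $L=\log(2n\kappa/\delta)$ and $\kappa=\max_i u_iv_i/\min_i u_iv_i$. An iteration factors one matrix of the usual interior-point form and makes $O(L)$ linear solves, in exact real arithmetic. The bound does not depend on $A$, and it also holds for convex quadratic programs. The method smooths a periodic extension of the Douglas–Rachford residual. The relative velocity of the resulting path is then a random-sign sum in every coordinate. As a by-product, we sample projection determinantal processes exactly with polylogarithmically many linear solves in expectation.

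**Keywords:** linear programming, Douglas–Rachford splitting, path-following, average-case complexity, determinantal processes

**Mathematics Subject Classification:** 90C05, 90C20, 90C51, 68Q25

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have full row rank and let $Q$ be symmetric positive semidefinite. We study the problem

$$\min_x\ \tfrac12x^\top Qx+\langle c,x\rangle\quad\text{s.t.}\quad Ax=b,\quad x\ge0,\tag{P}$$

whose optimality conditions are

$$Ax=b,\qquad A^\top y+s=Qx+c,\qquad x\ge0,\quad s\ge0,\quad\langle x,s\rangle=0.\tag{1}$$

Linear programming is the case $Q=0$.

Interior-point methods solve (P) in $O(\sqrt n\log(1/\varepsilon))$ iterations [17], while the iteration counts seen in practice hardly grow with $n$. For a broad class of these methods a power of $n$ is necessary in the worst case [20]. Smaller powers are known for special problems, such as $n^{1/3}$ for M-matrices [21]. A recent algorithm for dense linear programs [23] has few outer iterations, but each is a nonlinear recentering problem.

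Probabilistic analysis has long been used to study this gap. Mizuno, Todd and Ye [15] showed that logarithmically many iterations would suffice if the scaled null space were randomly oriented at every iterate. They did not derive this hypothesis from a distribution on the input. Rigorous bounds for Todd's random models [19] are $O(\sqrt n\log n)$ [22] and $O(n\log n)$ [4], and the smoothed bound of [9] keeps the factor $\sqrt n$. These results randomize the constraint matrix. The sign-invariant model of simplex theory [1] allows an arbitrary matrix and gives a bound on the average curvature of the central path [8], but not a polylogarithmic iteration bound.

Our starting point is the method of Nie, Ma, Wen and Zhang [16]. It applies Newton steps to the residual of Douglas–Rachford splitting (DRS) [13], with the projection onto the cone replaced by the proximal mapping of a barrier. For the orthant this is the smoothing of [6, 12]. Dai, Diao, Liu and Zhang [7] recently proved an $O(\sqrt n\log(1/\varepsilon))$ bound for a related method.

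The DRS variable $z=x-s$ is unconstrained, and the cone enters only through the function $|z|$. This function can be changed outside a box known to contain the solution. We make it periodic.

### 1.1 Contributions

Infeasible-start analyses commonly assume bounds on an optimal pair. For positive $u,v\in\mathbb R^n$, define

$$\mathcal D=\{(b,c):\ \text{(1) has a solution with }x\le u,\ s\le v\},\qquad\kappa=\frac{\max_iu_iv_i}{\min_iu_iv_i}.$$

We take $c$ modulo $\operatorname{Range}(A^\top)$, since such a change affects neither $x$ nor $s$. Then $\mathcal D$ is a compact set of positive volume in an $n$-dimensional space.

1. **Average-case complexity.** For every $A,Q,u,v$, if $(b,c)$ is uniform on $\mathcal D$, our method finds an exact solution with probability at least $1-\delta$. It uses $O(L^{3/2})$ factorizations and $O(L^{5/2})$ linear solves, where $L=\log(2n\kappa/\delta)$ (Theorem 2). To our knowledge this is the first polylogarithmic average-case bound for a Newton-type linear programming method that holds for every constraint matrix.

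2. **Worst-case complexity.** Suppose an instance satisfies the bounds with relative margin $\varepsilon$. With shorter steps, the same method reaches normalized residual $\varepsilon$ in $O(\sqrt n\log(2n\kappa/\varepsilon))$ iterations (Theorem 1). Corollary 1 interpolates between the two regimes.

3. **Exact sampling.** For every $A$, a basis $B$ can be sampled with probability proportional to $\det(A_B)^2$ using $O(\log^{5/2}(2n))$ linear solves in expectation (Theorem 3). No assumption is made on the input here.

The polylogarithmic bound needs the uniform distribution, or one close to it, and the algorithm must be given the bounds that define $\mathcal D$. We do not prove it for Gaussian data, for the classical central path, or for other cones. All computations, including elementary functions, are exact.

Two ideas have clear precedents. Averaging over the known distribution of the solution at each homotopy parameter comes from polynomial system solving [5, 18]. For $Q=0$, the tiling in Lemma 6 is related to the zonotope tilings of [10] and to the periodic tilings of [14]. The new ingredient is a smoothing that respects this tiling and has a reflection symmetry in each coordinate.

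### 1.2 Organization

Section 2 constructs the path and the algorithm. Section 3 contains the deterministic analysis and Section 4 the probabilistic one. Section 5 treats network flows and sampling, and Section 6 concludes.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\Pi_\Omega$ for the projection onto $\Omega$. Scalar functions act on vectors coordinatewise, and $z_\pm=\max(\pm z,0)$. The matrix $A_B$ consists of the columns of $A$ indexed by $B$, and $D_B$ is the diagonal indicator matrix of $B$. All constants in $O(\cdot)$ are absolute.

## 2 A path-following algorithm based on a periodic fixed-point mapping

### 2.1 Operator splitting

Divide $x_i$ by $\sqrt{u_i/v_i}$ and multiply $s_i$ by the same number. This turns (1) into a system of the same form in which both bounds equal $\sqrt{u_iv_i}$. We may also multiply $b,c,x,y,s$ by a common positive factor. These changes act linearly on $(b,c)$, so they preserve the uniform distribution. The following normalization therefore loses no generality, and all residuals are measured after it.

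**Assumption 1** *We have $u_i=v_i=\pi r_i$ with $\kappa^{-1/2}\le r_i\le1$.*

Let $h$ be the objective of (P) plus the indicator function of $\{Ax=b\}$. The point $x=\operatorname{prox}_h(\omega)$ is characterized by $Ax=b$ and $(I+Q)x+c-\omega\in\operatorname{Range}(A^\top)$. Hence

$$\operatorname{prox}_h(\omega)=W\omega+q,$$

where $W$ depends only on $A$ and $Q$. The map $(b,c)\mapsto q$ is a linear bijection, with inverse $q\mapsto(Aq,-(I+Q)q)$.

Since $\langle W\omega,\omega-W\omega\rangle=(W\omega)^\top QW\omega$, we have

$$\langle W\omega,\omega-W\omega\rangle\ge0\quad\text{for all }\omega,\qquad\text{equivalently}\qquad\|2W-I\|\le1.\tag{2}$$

The DRS residual of (P) is

$$\bar F(z)=z_+-\operatorname{prox}_h(|z|)=\tfrac12\big(z-(2W-I)|z|\big)-q.$$

It is 1-Lipschitz. Put $x=z_+$, $s=z_-$ and $e=\bar F(z)$. The identity $x-e=\operatorname{prox}_h(x+s)$ gives

$$Ax-b=Ae,\qquad Qx+c-s-A^\top y=(I+Q)e$$

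for some $y$. The roots of $\bar F$ are exactly the vectors $x-s$ arising from solutions of (1). Thus $(b,c)\in\mathcal D$ if and only if $\bar F$ has a root in

$$C=\prod_i[-u_i,u_i].$$

### 2.2 A periodic smoothing

Fix a coordinate and drop its index, so that $u=\pi r$. For $\mu\ge0$ define

$$\rho=\frac r{\sqrt{r^2+4\mu}},\qquad w(z,\mu)=r\arccos\Big(\rho\cos\frac zr\Big),$$

$$p(z,\mu)=\frac{z+w(z,\mu)}2,\qquad\ell(z,\mu)=\sqrt{r^2\sin^2\frac zr+4\mu}.$$

The function $w(\cdot,0)$ is the $2u$-periodic extension of $|z|$ from $[-u,u]$. As $r\to\infty$, $p$ tends to $(z+\sqrt{z^2+4\mu})/2$, which is the proximal mapping of the logarithmic barrier used in [16]. The quantity $\ell$ will be the local unit of length.

**Lemma 1** *Primes denote derivatives in $z$. Part (i) holds for $\mu\ge0$ and the other parts for $\mu>0$.*

*(i) $w(-z,\mu)=w(z,\mu)$ and $w(z+u,\mu)=u-w(z,\mu)$.*

*(ii) $w'=r\sin(z/r)/\ell$, $\;|w'|\le\rho<1$, $\;p'(1-p')=\mu/\ell^2$ and $|p''|\le2\mu/\ell^3$.*

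*(iii) $\partial_\mu p=\rho^2\cos(z/r)/\ell$.*

*(iv) $|\ell'|\le1$ and $0\le\mu\,\partial_\mu\log\ell\le\frac12$.*

*Proof* Part (i) follows from $\arccos(-t)=\pi-\arccos t$. The identity $1-\rho^2\cos^2(z/r)=\rho^2\ell^2/r^2$ gives the formula for $w'$, whose modulus is largest when $|\sin(z/r)|=1$. It follows that $1-w'^2=4\mu/\ell^2$ and $w''=4\mu\cos(z/r)/\ell^3$. This proves (ii).

The same identity and $\partial_\mu\rho=-2\rho^3/r^2$ give (iii). Finally, $\ell'=w'\cos(z/r)$ and $\mu\,\partial_\mu\log\ell=2\mu/\ell^2$. ∎

Apply these functions with parameter $r_i$ in coordinate $i$, and define

$$F(z,\mu)=p(z,\mu)-Ww(z,\mu)-q=(I-2W)p(z,\mu)+Wz-q.\tag{3}$$

Then $F(\cdot,0)=\bar F$ on $C$. Except where (P) or $\mathcal D$ is mentioned, the results below hold for any $q$ and any matrix $W$ satisfying (2).

For $\mu>0$ the Jacobian of $F$ is

$$J(z,\mu)=D-W(2D-I),\qquad D=\operatorname{diag}p'(z,\mu).$$

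We call the open boxes $\prod_i(j_iu_i,(j_i+1)u_i)$, $j\in\mathbb Z^n$, *cells*. On a cell, $F(\cdot,0)$ is affine with Jacobian

$$J(z,0)=J_B:=D_B-W(2D_B-I),\qquad B=\{i:j_i\text{ even}\}.$$

We call $B$ the *type* of the cell.

**Remark 1** For (P) and $\mu>0$, the solution of $Jd=e$ is $d=D^{-1}(\xi+e)$, where

$$\begin{pmatrix}Q+D^{-1}-I&A^\top\\A&0\end{pmatrix}\begin{pmatrix}\xi\\y\end{pmatrix}=\begin{pmatrix}(2I-D^{-1})e\\0\end{pmatrix}.$$

This is the usual interior-point system. A product with $W$ is a solve with the same matrix at $D=I/2$. We count both operations as linear solves.

### 2.3 The solution path

Write $\Lambda=\operatorname{diag}\ell(z,\mu)$. The next lemma is the standard primal-dual scaling estimate, expressed in the variable $z$.

**Lemma 2** *For all $z$ and $\mu>0$, the matrix $J$ is nonsingular, and*

$$M(z,\mu):=\mu\,\Lambda^{-1}J^{-1}(I-2W)\Lambda^{-1}\qquad\text{satisfies}\qquad\|M\|\le1.$$

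*Proof* Suppose $Jd+(I-2W)f=0$. Put $\xi=Dd+f$ and $\zeta=\xi-d$. The equation says $\xi=W(\xi+\zeta)$, so $\langle\xi,\zeta\rangle\ge0$ by (2). Also $d=\xi-\zeta$ and $f=(I-D)\xi+D\zeta$.

Let $\theta=D_{ii}\in(0,1)$. Since $\theta^2+(1-\theta)^2\le1$, the Cauchy–Schwarz inequality gives $d_i^2\le\xi_i^2/\theta^2+\zeta_i^2/(1-\theta)^2$. Hence

$$\theta(1-\theta)d_i^2\le\frac{1-\theta}\theta\xi_i^2+\frac\theta{1-\theta}\zeta_i^2=\frac{f_i^2}{\theta(1-\theta)}-2\xi_i\zeta_i.$$

Summing and using $D(I-D)=\mu\Lambda^{-2}$, we obtain $\mu\|\Lambda^{-1}d\|\le\|\Lambda f\|$. The case $f=0$ shows that $J$ is nonsingular. For any $g$, the choice $f=-\mu\Lambda^{-1}g$ gives $\|Mg\|\le\|g\|$. ∎

**Proposition 1** *For every $q$ and $\mu>0$, the mapping $F(\cdot,\mu)$ has a unique root $z(\mu)$, which is smooth in $(q,\mu)$. With $t=\log(1/\mu)$,*

$$\Lambda^{-1}\frac{dz}{dt}=Mg,\qquad g_i=\rho_i^2\cos\frac{z_i}{r_i}.\tag{4}$$

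*Proof* The roots are the fixed points of

$$z\mapsto z-2F(z,\mu)=2q+(2W-I)w(z,\mu).\tag{5}$$

By (2) and Lemma 1(ii), this map is a contraction with factor $\max_i\rho_i$. Smoothness follows from Lemma 2 and the implicit function theorem. Differentiating (3) and using Lemma 1(iii) gives $J\,dz/dt=\mu(I-2W)\Lambda^{-1}g$. ∎

Define the relative speed of the path by

$$V(t)=\|Mg\|_\infty,\qquad\text{evaluated at }\mu=e^{-t},\ z=z(\mu).$$

Lemma 2 gives $V\le\sqrt n$. The improvement in Section 4 rests on one observation: $M$ depends on $z$ only through the *sines* of $z_i/r_i$, whereas $g$ is made of the *cosines*.

### 2.4 The algorithm

Each iteration reduces $\mu$ and takes several Newton steps with a frozen Jacobian. Every step is followed by a projection onto a small box. Because of this projection, consecutive points of the path need only be close coordinate by coordinate.

**Algorithm 1** Periodic DRS path following

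**Require:** $\varepsilon\in(0,1]$ and an integer $K\ge1$. Set

$$T=\lceil\log(25n^2\kappa/\varepsilon^2)\rceil,\qquad N=T+\lceil\log_2n\rceil+6,\qquad t_k=\frac k{24K},\qquad\mu_k=e^{-t_k}.$$

1. Starting from $z=2q$, repeat $z\leftarrow z-2F(z,1)$ for $N$ steps. Call the result $z^0$.
2. For $k=0,\dots,24KT-1$:
   - Factor $J_k=J(z^k,\mu_{k+1})$.
   - Set $\Omega_k=\{z:|z-z^k|\le\frac18\ell(z^k,\mu_{k+1})\}$.
   - Starting from $z^k$, repeat $z\leftarrow\Pi_{\Omega_k}\big(z-J_k^{-1}F(z,\mu_{k+1})\big)$ for $N$ steps. Call the result $z^{k+1}$.
3. Return $\tilde z=z^{24KT}$ and $\hat z=\tilde z-J(\tilde z,0)^{-1}F(\tilde z,0)$. If this last Newton step is undefined, put $\hat z=\tilde z$.

The algorithm has $24KT$ iterations and makes $O(KT^2)$ linear solves. Its final parameter $\mu_*=e^{-T}$ satisfies

$$\gamma:=5n\sqrt{\mu_*}\le\varepsilon r_i\qquad\text{for all }i.\tag{6}$$

## 3 Global convergence analysis

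We first show that the inner loop contracts.

**Lemma 3** *Let $\Lambda_k=\operatorname{diag}\ell(z^k,\mu_{k+1})$. The map repeated in iteration $k$ is a contraction on $\Omega_k$, with factor $\frac12$ in the norm $\|\Lambda_k^{-1}\cdot\|$.*

*Proof* Write $\mu=\mu_{k+1}$, and evaluate $D$, $M$ and $\ell_i$ at $(z^k,\mu)$. By Lemma 1(iv), the $i$th local length is at least $7\ell_i/8$ on $\Omega_k$. By Lemma 1(ii), the $i$th derivative $p'$ therefore differs from $D_{ii}$ on $\Omega_k$ by at most

$$\frac{\ell_i}8\cdot\frac{2\mu}{(7\ell_i/8)^3}\le\frac\mu{2\ell_i^2}.$$

For $z,z'\in\Omega_k$ put $f=p(z,\mu)-p(z',\mu)-D(z-z')$. Then $\ell_i|f_i|/\mu\le|z_i-z'_i|/(2\ell_i)$. By (3), the map $\Psi(z)=z-J_k^{-1}F(z,\mu)$ satisfies

$$\Lambda_k^{-1}\big(\Psi(z)-\Psi(z')\big)=-M\Lambda_kf/\mu.$$

Lemma 2 gives the factor $\frac12$ for $\Psi$. Projection onto a box does not increase any coordinate difference. ∎

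The algorithm stays near the path whenever the average speed in each iteration is at most $K$:

$$24K\int_{t_k}^{t_{k+1}}V(t)\,dt\le K,\qquad0\le k<24KT.\tag{7}$$

**Lemma 4** *If (7) holds, then $\|\tilde z-z(\mu_*)\|_\infty\le\sqrt{\mu_*}/(14\sqrt n)$.*

*Proof* Put $\lambda(t)=\ell(z(e^{-t}),e^{-t})$ and $\eta=2^{1-N}\sqrt n$. Then $\eta\le\sqrt{\mu_*}/(32\sqrt n)\le1/32$. We prove by induction that

$$|z^k-z(\mu_k)|\le\eta\,\lambda(t_k).\tag{8}$$

At $\mu=1$, the map (5) contracts by the factor $1/\sqrt5<1/2$. Moreover $\|z(1)-2q\|\le\pi\sqrt n$ and $\lambda(0)\ge2$. This gives (8) for $k=0$.

Assume (8) for $k$. By (4) and Lemma 1(iv), $|d\log\lambda_i/dt|\le V+\frac12$. Let $\beta(t)$ be the integral of $V+\frac12$ from $t_k$ to $t$. Condition (7) gives $\beta(t_{k+1})\le1/16$. Since $|dz_i/dt|\le V\lambda_i(t_k)e^{\beta(t)}$, we obtain

$$|z(\mu_{k+1})-z^k|\le\big(e^{1/16}-1+\tfrac1{32}\big)\lambda(t_k)\le0.1\,\lambda(t_k).$$

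On the other hand, Lemma 1(iv) and (8) give

$$\ell(z^k,\mu_{k+1})\ge e^{-1/48}\cdot\tfrac{31}{32}\,\lambda(t_k)\ge0.9\,\lambda(t_k).$$

Thus $z(\mu_{k+1})$ lies in $\Omega_k$ and is the fixed point of the inner loop. By Lemma 3,

$$\|\Lambda_k^{-1}(z^{k+1}-z(\mu_{k+1}))\|\le2^{-N}\sqrt n/8.$$

As $\lambda(t_{k+1})\ge\frac78\ell(z^k,\mu_{k+1})$, this proves (8) for $k+1$. The lemma follows from (8) and $\lambda\le\sqrt5$. ∎

Next we compare the end of the path with a root of $F(\cdot,0)$. We call the points of $u_i\mathbb Z$ the *corners* of coordinate $i$.

**Lemma 5** *Let $F(z^*,0)=0$, and suppose that $z_i^*$ is at distance at least $\gamma$ from a given corner. Then $z_i(\mu_*)$ lies on the same side of that corner as $z_i^*$, at distance greater than $\sqrt{\mu_*}/2$.*

*Proof* Write $\mu=\mu_*$, $z=z(\mu)$, $x=p(z,\mu)$ and $s=x-z$. Likewise put $x^*=p(z^*,0)$ and $s^*=x^*-z^*$. Subtracting the two equations gives $x-x^*=W(x-x^*+s-s^*)$. By (2),

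$$\sum_j\Delta_j\ge0,\qquad\Delta_j:=(x_j-x_j^*)(s_j-s_j^*).\tag{9}$$

We now work in one coordinate and drop its index. For fixed $\mu\ge0$, $x$ is nondecreasing in $z$ and $s$ is nonincreasing. Also

$$4\Delta=\big(w(z,\mu)-w(z^*,0)\big)^2-(z-z^*)^2.$$

By Lemma 1(i), $\Delta$ is unchanged if we negate both $z$ and $z^*$, or shift both by $u$.

*Every coordinate satisfies $\Delta\le\mu$.* By symmetry we may take $0\le z\le u/2$. Then $z\le w\le u/2$, so $x,s\in[0,u/2]$. There are two cases.

- If $z^*\ge0$, then $x^*\ge0\ge s^*$. Here $\Delta>0$ forces $x^*<x\le u/2$, and hence $s^*=0$.
- If $z^*\le0$, then $s^*\ge0\ge x^*$. Here $\Delta>0$ forces $s^*<s\le u/2$, and hence $x^*=0$.

In both cases $\Delta\le xs$. If $x=u/2$, then $s=0$. Otherwise the identity $\cos\frac{x+s}r=\rho\cos\frac{x-s}r$ gives

$$xs\le r^2\tan\frac xr\tan\frac sr=r^2\,\frac{1-\rho}{1+\rho}=\frac{4\mu\rho^2}{(1+\rho)^2}\le\mu.$$

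*The coordinate in the statement.* By symmetry we may take the corner to be $0$ and $z^*\ge\gamma$. Then $x^*\ge\gamma$ and $s^*\le0$. Put

$$a=p(0,\mu)=\frac r2\arctan\frac{2\sqrt\mu}r.$$

By (6), $2\sqrt\mu\le r$, so $\frac\pi4\sqrt\mu\le a\le\sqrt\mu$. Suppose that $z\le a$. Since $\frac12\le p'\le1$ on $[0,u]$, we have $x\le2a$ and $s\ge a/2$. Therefore

$$\Delta\le-(\gamma-2a)\frac a2\le-\frac{3\pi}8\,n\mu<-n\mu.$$

The other coordinates contribute at most $(n-1)\mu$ to the sum in (9), which is a contradiction. Hence $z>a>\sqrt\mu/2$. ∎

**Theorem 1 (Worst-case complexity)** *Suppose that (1) has a solution with $x\le(1-\varepsilon)u$ and $s\le(1-\varepsilon)v$. If (7) holds, then $\|\bar F(\tilde z)\|\le\varepsilon$. In particular, with $K=\lceil\sqrt n\rceil$, Algorithm 1 reaches this accuracy on every such instance in $O(\sqrt n\log(2n\kappa/\varepsilon))$ iterations.*

*Proof* The vector $z^*=x-s$ is a root of $F(\cdot,0)$. Its $i$th coordinate is at distance at least $\varepsilon u_i\ge\gamma$ from the corners $\pm u_i$. By Lemma 5, $z(\mu_*)\in C$, where $\bar F=F(\cdot,0)$.

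On $[0,u_i/2]$, the difference $w(\cdot,\mu_*)-w(\cdot,0)$ decreases from $2a\le2\sqrt{\mu_*}$ to $0$. By Lemma 1(i), its modulus is at most $2\sqrt{\mu_*}$ everywhere. So (2) and (3) give $\|\bar F(z(\mu_*))\|\le\sqrt{n\mu_*}$.

Since $\bar F$ is 1-Lipschitz, Lemma 4 and (6) yield $\|\bar F(\tilde z)\|\le2\sqrt{n\mu_*}\le\varepsilon$. Finally, $V\le\sqrt n$ implies (7) when $K\ge\sqrt n$. ∎

## 4 Average-case analysis

### 4.1 The distribution of the path

Let $\Gamma=\prod_iu_i\mathbb Z$ and $G_\mu(z)=p(z,\mu)-Ww(z,\mu)$. The equation $F(z,\mu)=0$ reads $G_\mu(z)=q$, and $\mathcal D$ corresponds to the set $G_0(C)$. The periodicity of $w$ gives

$$G_\mu(z+2k)=G_\mu(z)+k,\qquad k\in\Gamma,\ \mu\ge0.\tag{10}$$

We call a measurable set a *fundamental domain* if almost every point has exactly one $\Gamma$-translate in it. Such a set has volume $\prod_iu_i$. We call a random vector $q$ *equidistributed* if $q$ modulo $\Gamma$ is uniform. This holds whenever $q$ is uniform on a fundamental domain.

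**Lemma 6** *For almost every $q$, the mapping $F(\cdot,0)$ has exactly one root $z(0)$, and this root lies in a cell with nonsingular Jacobian. Moreover, $G_0(C)$ is a fundamental domain. In particular, if $(b,c)$ is uniform on $\mathcal D$, then $q$ is equidistributed.*

*Proof* For $\mu=0$, the map (5) is nonexpansive and has bounded range. Its set of fixed points is therefore convex, and it is nonempty by Brouwer's theorem.

Let $\mathcal N$ be the image under $G_0$ of all singular cells and all hyperplanes on which some $z_i$ lies in $\frac12u_i\mathbb Z$. Since $G_0$ is piecewise affine, $\mathcal N$ is a null set. By (10) it is $\Gamma$-invariant.

If $q\notin\mathcal N$, every root lies in a nonsingular cell and is therefore isolated. By convexity there is only one root. The root for $q+k$ is then $z(0)+2k$, and this lies in $C$ for exactly one $k\in\Gamma$. ∎

**Proposition 2** *Let $q$ be equidistributed and $\mu\ge0$. For every nonnegative measurable $2\Gamma$-periodic function $\varphi$,*

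$$\mathbb E\,\varphi(z(\mu))=\frac1{\prod_iu_i}\int_C\varphi(z)\,|\det J(z,\mu)|\,dz.\tag{11}$$

*In particular, the cell containing $z(0)$ has type $B$ with probability $|\det J_B|$. Given the type, $z(0)$ modulo $2\Gamma$ is uniform on the corresponding cell.*

*Proof* By (10), the function $q\mapsto\varphi(z(\mu))$ is $\Gamma$-periodic. Its expectation is therefore its average over any fundamental domain.

For $\mu>0$, Proposition 1 shows that $G_\mu$ is a diffeomorphism of $\mathbb R^n$. By (10), $G_\mu(C)$ is then a fundamental domain. The substitution $q=G_\mu(z)$ gives (11).

For $\mu=0$, use Lemma 6 and substitute cell by cell. Images of different cells overlap only in a null set. The last assertions hold because $C$ contains one cell of each type, and each has volume $\prod_iu_i$. ∎

**Remark 2** For linear programs the uniform distribution has a simple description. Here $W$ is the orthogonal projection onto $\ker A$, and $J_B=(I-W)D_B+W(I-D_B)$. Let $[U\ Z]$ be an orthogonal matrix whose first $m$ columns $U$ span $\operatorname{Range}(A^\top)$. The matrix $[U\ Z]^\top J_B$ has block rows $U^\top D_B$ and $Z^\top(I-D_B)$, so it is singular unless $|B|=m$. Complementary minors of an orthogonal matrix have equal modulus. For $|B|=m$ this gives

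$$|\det J_B|=\frac{\det(A_B)^2}{\det(AA^\top)}.\tag{12}$$

Thus, under Assumption 1, the optimal basis is drawn with probability (12). Given the basis, the nonzero entries of $x$ and $s$ are independent and uniform below their bounds. This is a planted model in the spirit of [19], with an arbitrary matrix.

### 4.2 Polylogarithmic complexity

**Lemma 7** *If $q$ is equidistributed, then $\mathbb E\,e^{\theta V(t)}\le2ne^{\theta^2/2}$ for all $t$ and all $\theta\ge0$. Consequently, (7) fails with probability at most $48nTe^{-K^2/4}$.*

*Proof* Fix $\mu=e^{-t}$, and regard $J$, $M$ and $g$ as $2\Gamma$-periodic functions of $z$. Consider the reflection $z_j\mapsto u_j-z_j$ of a single coordinate. It preserves Lebesgue measure on $\mathbb R^n/2\Gamma$ and leaves $\sin(z_j/r_j)$ unchanged. By Lemma 1(ii), it leaves $\Lambda$, $D$, $J$ and $M$ unchanged. It negates $g_j$ and fixes the other entries of $g$.

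The density in (11) is therefore invariant under all $2^n$ products of these reflections. Averaging over them, we obtain

$$\mathbb E\,e^{\pm\theta(Mg)_i}=\mathbb E\prod_j\cosh(\theta M_{ij}g_j)\le\mathbb E\exp\Big(\frac{\theta^2}2\sum_jM_{ij}^2\Big)\le e^{\theta^2/2}.$$

Here we used $|g_j|\le1$ and Lemma 2. Summing over $i$ and both signs proves the first claim.

Let $\bar V_k$ be the average of $V$ on $[t_k,t_{k+1}]$. By Jensen's inequality, $\mathbb E\,e^{K\bar V_k}\le2ne^{K^2/2}$. Markov's inequality then gives $\mathbb P(\bar V_k>K)\le2ne^{-K^2/2}$. The second claim follows by summing over the $24KT$ iterations and using $Ke^{-K^2/4}\le1$. ∎

**Theorem 2 (Average-case complexity)** *Let $A$ have full row rank, and let $Q\succeq0$ and $u,v>0$ be arbitrary. Let $(b,c)$ be uniform on $\mathcal D$. For $\delta\in(0,\frac12]$, run Algorithm 1 with*

$$\varepsilon=\frac\delta{2n},\qquad K=\Big\lceil2\sqrt{\log(96nT/\delta)}\Big\rceil.$$

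*With probability at least $1-\delta$, the pair $(\hat z_+,\hat z_-)$ is an exact primal-dual solution of (P). The algorithm uses $O(L^{3/2})$ iterations and $O(L^{5/2})$ linear solves, where $L=\log(2n\kappa/\delta)$.*

*If it is rerun with $\delta=\frac12,\frac14,\frac18,\dots$ until $F(\hat z,0)=0$, it finds an exact solution almost surely. The expected totals are $O(\log^{3/2}(2n\kappa))$ iterations and $O(\log^{5/2}(2n\kappa))$ linear solves.*

*Proof* By Lemma 6, $q$ is equidistributed. Almost surely, $z(0)$ is unique, lies in $C$, and is a root of $\bar F$. It therefore suffices to show that $\hat z=z(0)$ with probability at least $1-\delta$. For this we use only that $q$ is equidistributed.

By Lemma 7, condition (7) fails with probability at most $\delta/2$. By Proposition 2, each $z_i(0)$ is uniform modulo $u_i$. Hence, by (6), the probability that some $z_i(0)$ is within $\gamma$ of a corner is at most

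$$\sum_i\frac{2\gamma}{u_i}\le n\varepsilon=\frac\delta2.$$

Suppose that neither event occurs. By Lemma 5, $z(\mu_*)$ lies in the cell of $z(0)$, and each of its coordinates is more than $\sqrt{\mu_*}/2$ from the corners. By Lemma 4, $\tilde z$ lies in the same cell. On this cell $F(\cdot,0)$ is affine and almost surely nonsingular. The final Newton step therefore gives $\hat z=z(0)$.

Since $T=O(L)$ and $K=O(\sqrt L)$, the counts $24KT$ and $O(KT^2)$ are as stated.

In the restarted method, run $j$ is reached with probability at most $2^{1-j}$ and has $L=\log(2n\kappa)+j\log2$. Summing over $j$ gives the expected totals. ∎

The Gaussian tail in Lemma 7 also gives bounds for other distributions.

**Corollary 1** *Suppose that the law of $(b,c)$ has density at most $e^H$ with respect to the uniform law on $\mathcal D$. Suppose also that the margin assumption of Theorem 1 holds almost surely. With*

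$$K=\Big\lceil2\sqrt{H+\log(48nT/\delta)}\Big\rceil,$$

*Algorithm 1 returns $\tilde z$ with $\|\bar F(\tilde z)\|\le\varepsilon$ after $24KT$ iterations, with probability at least $1-\delta$.*

*Proof* By Lemma 7, condition (7) fails with probability at most $48nTe^{H-K^2/4}\le\delta$. Apply Theorem 1. ∎

**Remark 3** Multiplying $u$ and $v$ by $1+\alpha$ multiplies the volume of $\mathcal D$ by $(1+\alpha)^n$. Overestimating the bounds by this factor therefore corresponds to $H\le\alpha n$. Our guarantee stays polylogarithmic only when $\alpha n$ is polylogarithmic. For constant $\alpha$ it returns to order $\sqrt n$.

## 5 Applications

### 5.1 Network flows and box constraints

Let $Q=0$, and let $A$ be the incidence matrix of a connected directed graph with one row removed. Eliminating $\xi$ in Remark 1 leaves a weighted Laplacian system. Theorem 2 thus solves a uniformly random transshipment problem from $\mathcal D$, on any such graph, with $O(L^{5/2})$ Laplacian solves.

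The theorem also holds when $0\le x\le u$ is an actual constraint. In that case, let $\mathcal D$ consist of the data that have an optimal solution with reduced costs $|s|\le v/2$. On the box $C'=\prod_i[-u_i/2,3u_i/2]$, the mapping $p(\cdot,0)$ is the projection onto $[0,u]$. So $F(\cdot,0)$ agrees on $C'$ with the DRS residual of this problem, and the data correspond to $G_0(C')$. The proof of Lemma 6 applies with $C'$ in place of $C$, and the proof of Theorem 2 is otherwise unchanged.

### 5.2 Exact sampling of determinantal processes

Linear programming has been used inside a Markov chain to sample bases with law (12) [11], building on [10]. Samplers of polylogarithmic depth and polynomial work are known for spanning trees and determinantal processes [2, 3]. The following sampler is exact and uses only polylogarithmically many linear solves in total.

**Theorem 3** *In exact real arithmetic, each of the following distributions on subsets $B\subseteq\{1,\dots,n\}$ can be sampled exactly, from $n$ uniform random numbers, with $O(\log^{5/2}(2n))$ linear solves in expectation.*

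*(i) $\mathbb P(B)=\det(A_B)^2/\det(AA^\top)$ for $|B|=m$, where $A$ is any matrix of full row rank.*

*(ii) $\mathbb P(B)=\det(S_{BB})/\det(I+S)$, where $S$ is any $n\times n$ matrix with $S+S^\top\succeq0$.*

*Proof* Take $r_i=1$ and draw $q$ uniformly from $[0,\pi)^n$. In case (i), let $W$ be the orthogonal projection onto $\ker A$. In case (ii), let $W=(I+S)^{-1}$. Both matrices satisfy (2).

The vector $q$ is equidistributed. By the proof of Theorem 2, the restarted algorithm finds $z(0)$ almost surely, at the stated expected cost. Output the type $B$ of its cell. By Proposition 2, $B$ has probability $|\det J_B|$.

In case (i) this is (12). In case (ii), $J_B=(I+S)^{-1}(SD_B+I-D_B)$, whose determinant is $\det(S_{BB})/\det(I+S)\ge0$. ∎

For a weighted incidence matrix, part (i) samples a weighted random spanning tree.

## 6 Conclusions

We have shown that a periodic version of DRS path following needs only polylogarithmically many linear solves on most linear and convex quadratic programs with given solution bounds, whatever the matrices. Periodicity determines the law of every point of the path. Reflection symmetry then replaces the worst-case speed $\sqrt n$ by $O(\sqrt{\log n})$.

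It remains open whether a similar bound holds, for every matrix, when the bounds on the solution are known only up to a constant factor. It would also be of interest to treat the classical central path, and to find a counterpart of the periodic smoothing for second-order and semidefinite cones.

## References

[1] Adler, I., Megiddo, N.: A simplex algorithm whose average number of steps is bounded between two quadratic functions of the smaller dimension. J. ACM **32**, 871–895 (1985)

[2] Anari, N., Hu, N., Saberi, A., Schild, A.: Sampling arborescences in parallel. In: Proceedings of ITCS (2021)

[3] Anari, N., Huang, Y., Liu, T., Vuong, T.-D., Xu, B., Yu, K.: Parallel discrete sampling via continuous walks. In: Proceedings of STOC (2023)

[4] Anstreicher, K. M., Ji, J., Potra, F. A., Ye, Y.: Probabilistic analysis of an infeasible-interior-point algorithm for linear programming. Math. Oper. Res. **24**, 176–192 (1999)

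[5] Beltrán, C., Pardo, L. M.: Fast linear homotopy to find approximate zeros of polynomial systems. Found. Comput. Math. **11**, 95–129 (2011)

[6] Chen, B., Harker, P. T.: A non-interior-point continuation method for linear complementarity problems. SIAM J. Matrix Anal. Appl. **14**, 1168–1190 (1993)

[7] Dai, Y.-H., Diao, R., Liu, X.-W., Zhang, R.-J.: Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming. arXiv:2604.04376 (2026)

[8] Dedieu, J.-P., Malajovich, G., Shub, M.: On the curvature of the central path of linear programming theory. Found. Comput. Math. **5**, 145–171 (2005)

[9] Dunagan, J., Spielman, D. A., Teng, S.-H.: Smoothed analysis of condition numbers and complexity implications for linear programming. Math. Program. **126**, 315–350 (2011)

[10] Dyer, M., Frieze, A.: Random walks, totally unimodular matrices, and a randomised dual simplex algorithm. Math. Program. **64**, 1–16 (1994)

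[11] Gautier, G., Bardenet, R., Valko, M.: Zonotope hit-and-run for efficient sampling from projection DPPs. In: Proceedings of ICML (2017)

[12] Kanzow, C.: Some noninterior continuation methods for linear complementarity problems. SIAM J. Matrix Anal. Appl. **17**, 851–868 (1996)

[13] Lions, P.-L., Mercier, B.: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. **16**, 964–979 (1979)

[14] McDonough, A.: A family of matrix-tree multijections. Algebr. Comb. **4**, 795–822 (2021)

[15] Mizuno, S., Todd, M. J., Ye, Y.: On adaptive-step primal-dual interior-point algorithms for linear programming. Math. Oper. Res. **18**, 964–981 (1993)

[16] Nie, H.-T., Ma, J.-R., Wen, Z.-W., Zhang, F.: An operator splitting-based interior-point method for conic linear programming

[17] Renegar, J.: A polynomial-time algorithm, based on Newton's method, for linear programming. Math. Program. **40**, 59–93 (1988)

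[18] Shub, M., Smale, S.: Complexity of Bezout's theorem V: polynomial time. Theor. Comput. Sci. **133**, 141–164 (1994)

[19] Todd, M. J.: Probabilistic models for linear programming. Math. Oper. Res. **16**, 671–693 (1991)

[20] Todd, M. J., Ye, Y.: A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. Ann. Oper. Res. **62**, 233–252 (1996)

[21] Vladu, A.: Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices. arXiv:2504.20619 (2025)

[22] Ye, Y.: Toward probabilistic analysis of interior-point algorithms for linear programming. Math. Oper. Res. **19**, 38–52 (1994)

[23] Solving linear programs in truly matrix multiplication time. arXiv:2612.24403 (2026)
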